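# Principal stratification analysis with unobserved block-level covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal score methods recover causal effects within principal strata by adjusting for the covariates that confound the strata and the outcome. Often these covariates are unmeasured but shared by the units in a block, such as a litter or a physician's practice. We ask how large the blocks of a randomized experiment must be to take the place of the covariates. Pairs suffice under strong monotonicity, or under monotonicity and the strong version of principal ignorability. Under monotonicity and the weak version, no bounded size suffices. For outcomes in $[0,1]$ and the best design with blocks of size $k$, the identified set of the survivor average causal effect times the stratum proportion has worst-case width exactly $\tan\{\pi/(4k)\}/(2k)$. We give explicit outcome-free weights that attain the minimax rate for every number and size of blocks, and show that nonnegative weights cannot do so. Randomizing the block sizes restores identification and the parametric rate with fewer than $3.3$ units per block on average. We also determine how the width depends on the block size in sensitivity analysis.

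**Keywords:** Chebyshev polynomial; Matched pairs; Minimax rate; Monotonicity; Partial identification; Principal ignorability; Truncation by death.

## 1. Principal Ignorability Given What Blocks Share

Principal stratification (Frangakis and Rubin 2002) defines causal effects in the presence of noncompliance, truncation by death and other intermediate variables. Because the strata are latent, randomization alone only bounds these effects (Zhang and Rubin 2003). Building on Jo and Stuart (2009), Ding and Lu (2017) identified them by weighting with principal scores, the probabilities of the strata given covariates. They stated a strong ignorability assumption and observed that a weak version yields the same formulas; Feller et al. (2017) compared the two. Later work supplied multiply robust estimators (Jiang et al. 2022) and sharp sensitivity bounds (Chen et al. 2026).

These weighting methods need the confounders to be measured. Blocking offers another way to control for them, since littermates, siblings or patients of one physician share much that is never recorded. For multisite trials, Yuan et al. (2019) obtained identification by assuming that site-level effects are uncorrelated with site-level stratum proportions. For matched pairs, Imai and Jiang (2018) studied the effect among always-observed pairs. We keep the usual estimands and the assumptions of Ding and Lu (2017), and let the conditioning covariate be an arbitrary unobserved feature of the block. Each block then has its own principal scores, which cannot be estimated consistently.

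Related problems arise without principal strata. Chernozhukov et al. (2013) and Davezies et al. (2021) bounded average effects in short panels, the latter by moment problems and polynomial approximation. Lee and Weidner (2021) bounded treatment effects by pooling a few units with equal covariates. For observational studies with many covariate levels and positivity, Zeng et al. (2024) found the minimax rate up to a logarithmic factor. We use the duality between polynomial approximation and moment matching that underlies this literature, and Wu and Yang's (2019) idea of correcting only the weights of rare counts.

To our knowledge, the question has not been studied for principal causal effects. We obtain exact worst-case widths and the design that minimizes them, as well as minimax rates with no logarithmic gap. None of the results needs positivity, smoothness or a principal score model.

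Section 2 sets up the problem. Section 3 treats identification, Section 4 estimation, and Section 5 sensitivity analysis. Section 6 gives numerical values and Section 7 concludes. All proofs are in the supplementary material.

## 2. Blocks, Principal Strata and Identified Sets

Consider $B$ blocks, where block $b$ has an unobserved characteristic $X_b$. Each unit has a binary treatment $Z$, binary potential intermediate values $S(1),S(0)$, and potential outcomes $Y(1),Y(0)\in[0,1]$. We observe its block, $Z$, $S=S(Z)$ and $Y=Y(Z)$.

**Assumption 1** (Block Randomization). The blocks are independent draws from a population. Given $X_b$, the potential values of the units in block $b$ are independent and identically distributed. The block sizes and assignments have a known distribution and are independent of all characteristics and potential values.

We impose Assumption 1 throughout, and call the law of $\{X,S(1),S(0),Y(1),Y(0)\}$ a *model*. The principal stratum $U=\{S(1),S(0)\}$ takes the values $(1,1),(1,0),(0,1),(0,0)$, written $ss,s\bar s,\bar ss,\bar s\bar s$. Define the principal scores $e_u(X)=\Pr(U=u\mid X)$, the proportions $\pi_u=\Pr(U=u)$, and

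$$ACE_u=E\{Y(1)-Y(0)\mid U=u\},\qquad \tau_u=\pi_u\,ACE_u .$$

**Assumption 2** (Monotonicity). $S(1)\ge S(0)$. Strong Monotonicity is the special case $S(0)=0$.

**Assumption 3** (General Principal Ignorability, GPI). $Y(z)$ is independent of $U$ given $X$, for $z=0,1$. Principal Ignorability (PI) requires this only for $z=0$.

**Assumption 4** (Weak GPI). $E\{Y(z)\mid U,X\}=E\{Y(z)\mid S(z),X\}$ for $z=0,1$.

**Example 1** (Noncompliance). Patients are randomized within practices, $S$ is the treatment received, and $X$ describes the practice. GPI says that, within an arm and a practice, takers and non-takers have the same outcome distribution. Weak GPI lets them differ.

**Example 2** (Truncation by death). Animals are randomized within litters, $S$ indicates survival, and $X$ describes the litter. Set $Y(z)=0$ when $S(z)=0$. The target is $ACE_{ss}$, and only the weak version of GPI is meaningful.

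Write $p_z=\Pr\{S(z)=1\mid X\}$, $\mu_1=E\{Y(1)\mid S(1)=1,X\}$ and $\mu_0=E\{Y(0)\mid S(0)=0,X\}$, all functions of $X$. Under Monotonicity and Weak GPI, with $\theta_1=E(p_0\mu_1)$ and $\theta_0=E\{(1-p_1)\mu_0\}$,

$$
\begin{aligned}
\tau_{ss}&=\theta_1-E\{S(0)Y(0)\},\\
\tau_{\bar s\bar s}&=E[\{1-S(1)\}Y(1)]-\theta_0,\\
\tau_{s\bar s}&=E\{Y(1)-Y(0)\}-\tau_{ss}-\tau_{\bar s\bar s}.
\end{aligned}\tag{1}
$$

Randomization identifies the proportions $\pi_u$ and the three expectations displayed in (1). The difficulty lies in $\theta_1$ and $\theta_0$.

For a parameter $\psi$, let $W(\psi)$ be the supremum of $|\psi(P)-\psi(P')|$ over pairs of models that satisfy the stated assumptions and give the same distribution of the observed data. This is the worst-case width of the identified set. The *Bernoulli design* assigns each unit by an independent fair coin.

## 3. Identification with Blocks of a Fixed Size

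### 3.1. When Pairs Suffice

**Proposition 1.** Let subscripts $\mathrm t$ and $\mathrm c$ denote a treated and a control unit from one block. Under Strong Monotonicity and PI, or under Monotonicity and GPI,

$$\tau_{ss}=E\{S_{\rm c}(Y_{\rm t}-Y_{\rm c})\},\quad \tau_{s\bar s}=E\{(S_{\rm t}-S_{\rm c})(Y_{\rm t}-Y_{\rm c})\},\quad \tau_{\bar s\bar s}=E\{(1-S_{\rm t})(Y_{\rm t}-Y_{\rm c})\}.$$

Here a partner's intermediate value serves as an unbiased principal score. This fails under Weak GPI.

**Example 3.** Each block has one treated and one control unit. In two thirds of the blocks, a unit is $ss$ or $\bar s\bar s$ with equal probability. In one sixth all units are $ss$, and in one sixth all are $s\bar s$. Let $Y(0)=0$. In one model, $Y(1)=S(1)$ in blocks of the first kind and $Y(1)=0$ elsewhere. In a second model these roles are reversed. In both, a treated survivor's outcome is a fair coin whatever the status of its partner, so the data have the same distribution. Yet $ACE_{ss}$ is $2/3$ in the first model and $1/3$ in the second.

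### 3.2. The Exact Width Under Weak GPI

Define the increasing sequence $M_k$ and the decreasing sequence $\omega_k$ by

$$M_k=k\cot\frac{\pi}{4k},\qquad \omega_k=\frac1{2M_k}=\frac{1}{2k}\tan\frac{\pi}{4k}\sim\frac{\pi}{8k^2}.$$

**Proposition 2.** Assume Monotonicity and Weak GPI, and use the Bernoulli design with blocks of size $k$.

(a) $W(\tau_{ss})=W(\tau_{\bar s\bar s})=\omega_k$. For $k\ge2$, $\omega_k\le W(\tau_{s\bar s})\le\omega_{k-1}$.

(b) Restrict the models to have given positive proportions. Put $c_{ss}=\pi_{\bar s\bar s}$, $c_{\bar s\bar s}=\pi_{ss}$ and $c_{s\bar s}=\pi_{ss}+\pi_{\bar s\bar s}$. For $k\ge2$,

$$W(ACE_u)\le c_u\,\omega_{k-1}/\pi_u,$$

and the ratio of the two sides tends to one as $k\to\infty$.

(c) No design with blocks of size at most $k$ gives smaller widths.

Blocks of size $k$ reveal the means of polynomials of degree $k$ in the block-specific cell probabilities. Under Weak GPI the target is $\theta_1=E(p_0m/p_1)$, where $m=E\{S(1)Y(1)\mid X\}$, and the ratio is not a polynomial. Monotonicity gives $p_0\le p_1$, so the blocks that say least about $\mu_1$ also matter least. This is why the width vanishes without positivity.

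The two models that attain $\omega_k$ have the same distribution of principal scores. Hence even knowing that distribution would not reduce the worst-case width. The pair for $\tau_{ss}$ also has $Y=0$ whenever $S=0$, so the result covers Example 2.

### 3.3. Fixed Allocations

**Proposition 3.** Assume Monotonicity and Weak GPI. If each block has $k$ units, exactly $k_1$ of them treated, with $1\le k_1\le k-1$, then

$$\frac1{M_{k_1}+M_k}\le W(\tau_{ss})\le\frac1{M_{k_1}+M_{k_1+1}}.$$

The bounds coincide when there is one control per block. In particular, matched pairs have width exactly $3-2\sqrt2$. For identifying the survivor effect, one control is the unique best fixed allocation, and the Bernoulli design is strictly better still. For large $k$, equal allocation is worse than the Bernoulli design by a factor of at least $8/5-o(1)$.

## 4. Outcome-Free Weighting and Minimax Rates

Fix $\eta\in(0,1/3)$. Let $\mathcal P$ contain the models that satisfy Monotonicity and Weak GPI and have all three proportions at least $\eta$. For any of the three strata, define

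$$R=\inf_{\widehat{ACE}_u}\ \sup_{\mathcal P}\ E\,|\widehat{ACE}_u-ACE_u|.$$

We describe estimators of $\theta_1$. Exchanging the arms and replacing $S$ by $1-S$ gives estimators of $\theta_0$. We estimate $\pi_u$ and the other terms of (1) by averaging within-arm means over blocks, and put $\widehat{ACE}_u=\hat\tau_u/\max(\hat\pi_u,\eta)$.

### 4.1. Blocks of Equal Size

Let each block have $n$ treated and $n$ control units. In block $b$, let $\bar S_{0b}$ be the mean of $S$ among the controls. Let $D_b$ be the number of treated units with $S=1$, and $\bar Y_b$ their mean outcome, taken as zero if $D_b=0$. For $0\le L\le n$, define

$$\hat\theta_1=\frac1B\sum_{b=1}^B\bar S_{0b}\{1-g_L(D_b)\}\bar Y_b,\qquad
g_L(d)=\frac{2(-1)^d}{(d+1)(d+2)}\binom Ld\binom{2n-L}{d}\Big/\binom nd .\tag{2}$$

With $L=0$, this is principal score weighting with the scores estimated by within-block frequencies. A larger $L$ changes the weights only in blocks with $1\le D_b\le L$. The weights never use the outcomes.

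**Proposition 4.** (a) On $\mathcal P$, estimator (2) has absolute bias at most $2/\{(L+1)(n+1)\}$ and variance at most $(2+6\cdot9^L/n^2)/B$.

(b) For all $B,n\ge1$, with constants depending only on $\eta$,

$$R\asymp\frac1{\sqrt B}+\frac{1}{n\min\{n,\log(eB)\}}.$$

Estimator (2) with $L=\min(n,\lfloor\log_{81}B\rfloor)$ attains this rate. The lower bound holds for every assignment mechanism on blocks of size $2n$.

(c) Suppose an estimator of $\theta_1$ is a weighted sum of the outcomes of units with $Z=S=1$, with nonnegative weights that depend only on the $(Z,S)$ data of the whole experiment. Then its worst-case absolute bias on $\mathcal P$ is at least $(1-3\eta)/(80n)$.

Part (c) covers principal score weighting with any fitted fixed-effects or random-effects score model. Such weights must be allowed to be negative for the bias to fall below order $1/n$. The change of regime at $n\asymp\log B$ resembles the one Vinayak et al. (2019) found for binomial mixtures.

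**Corollary 1.** With at most $N$ units in blocks of equal size, the best choice of size gives $R\asymp(N\log N)^{-1/3}$.

### 4.2. Blocks of Random Size

Suppose the investigator can choose how many units to recruit from each block. Draw $n_b$ independently with tail probabilities $G(t)=\Pr(n_b\ge t)$, where $G(1)=1$, and recruit $n_b$ treated and $n_b$ control units. Order the treated units in advance. Let $J_b$ be the position of the first one with $S=1$, and $Y_b^*$ its outcome. Define

$$\tilde\theta_1=\frac1B\sum_{b:\,D_b\ge1}\frac{\bar S_{0b}\,Y_b^*}{G(J_b)}.\tag{3}$$

Dividing by $G$ is the random truncation device of McLeish (2011) and Rhee and Glynn (2015). Monotonicity is what keeps its variance bounded here.

**Proposition 5.** (a) The effects $ACE_u$ are identified on $\mathcal P$ if and only if $G(t)>0$ for all $t$. In that case (3) is unbiased.

(b) If $G(t)\ge c\,t^{-2}$ for all $t$, then the variance of (3) is at most $3/(cB)$.

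(c) If $G(t)\asymp t^{-\alpha}$ with $\alpha>0$, then $R\asymp B^{-1/\max(\alpha,2)}$, with constants depending on $G$ and $\eta$.

The choice $G(t)=t^{-2}$ uses $\pi^2/3\approx3.29$ units per block on average, and gives the first treated survivor the nonnegative weight $J_b^2\bar S_{0b}$. It attains the rate $N^{-1/2}$ in the expected number of units. By part (c), no lighter polynomial tail does.

## 5. Sensitivity Analysis

With observed covariates, Ding and Lu (2017) showed that the effects remain identified at fixed values of their sensitivity parameters. We now find the corresponding widths under the Bernoulli design with blocks of size $k$.

### 5.1. Departures from Principal Ignorability

Their parameter $\varepsilon>0$ is the ratio of the conditional outcome mean in stratum $s\bar s$ to that in a comparison stratum. Put $\lambda=\min(1,\varepsilon)$, $\kappa=\min(1,1/\varepsilon)$ and $\gamma=\min(\varepsilon,1/\varepsilon)$. Since both means lie in $[0,1]$, we formulate the model by writing them as $\lambda\nu(X)$ and $\kappa\nu(X)$, with $\nu(X)\in[0,1]$.

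**Under Strong Monotonicity.** The means are those of $Y(0)$, and the comparison stratum is $\bar s\bar s$. Let $T_k$ be the Chebyshev polynomial, with $T_k(\cos\phi)=\cos k\phi$.

**Proposition 6.** For a fixed $\varepsilon\ne1$,

$$W(\tau_{s\bar s})=W(\tau_{\bar s\bar s})=\frac{\gamma}{(1-\gamma)\,T_k\{(1+\gamma)/(1-\gamma)\}}.$$

Thus any departure from PI destroys the identification in Proposition 1, even when its size is known. The width decays geometrically in $k$, with ratio $(1-\sqrt\gamma)/(1+\sqrt\gamma)$.

**Under Monotonicity.** For $\tau_{ss}$, the means are those of $Y(1)$, and the comparison stratum is $ss$.

**Proposition 7.** For a fixed $\varepsilon$, $\;2\gamma\,\omega_k/(1+\gamma)\le W(\tau_{ss})\le\omega_k$.

Here the situation is reversed: the width is largest at $\varepsilon=1$.

### 5.2. Departures from Monotonicity

**Proposition 8.** Assume Weak GPI and $e_{\bar ss}(X)=\xi\,e_{s\bar s}(X)$ for a fixed $\xi\in[0,1)$. Then $\;2\omega_k/(2+\xi)\le W(\tau_{ss})\le2\omega_k$.

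The order $k^{-2}$ therefore holds uniformly in $\xi$.

## 6. Numerical Illustration

The following table evaluates the exact widths.

| Block size $k$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Bernoulli design (Proposition 2) | 0.500 | 0.104 | 0.045 | 0.025 | 0.011 |
| One control (Proposition 3) | – | 0.172 | 0.062 | 0.032 | 0.013 |
| Strong Monotonicity, $\varepsilon=2$ (Proposition 6) | 0.333 | 0.059 | 0.010 | 0.0017 | 0.00005 |

The prostate cancer trial analyzed by Ding and Lu (2017) has estimated proportions $\pi_{ss}=0.389$, $\pi_{s\bar s}=0.107$ and $\pi_{\bar s\bar s}=0.504$. Consider a hypothetical experiment with these proportions and Bernoulli blocks of six. Bounds on $ACE_{ss}$ that ignore the blocks can span $0.107/0.389\approx0.275$ of the outcome range. Under Weak GPI given the block, Proposition 2(b) limits the width to $0.021$.

## 7. Discussion

Ding and Lu (2017) called experiments with intermediate variables semi-observational, and the widths give this term a quantitative meaning. For the overall effect of a randomized treatment the width is zero. In an observational study without positivity it need not shrink with the block size at all. Principal causal effects under Weak GPI lie in between, at order $k^{-2}$.

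Blocking controls only for confounders that the units share. Suppose Weak GPI also requires an observed unit-level covariate with $d$ levels. Applying Lemma A.2 at each level, with $S$ multiplied by the indicator of that level, gives $W(\tau_{ss})\le d\,\omega_k$. Continuous unit-level covariates would need further structure.

Our widths are worst cases, and the identified set at a particular data distribution may be shorter. We have not found the exact finite-$k$ width for stratum $s\bar s$ in Proposition 2, for allocations with several controls, or in Propositions 7 and 8.

# Supplementary material

Section A.1 proves the identification results, Section A.2 the estimation results, and Section A.3 the sensitivity results. We use three facts repeatedly.

*Products.* Consider a product of factors of the form $E[f\{S(z),Y(z)\}\mid X]$. By Assumption 1, its mean is identified if, with positive probability, a block can supply a distinct unit in the appropriate arm for each factor. The Bernoulli design therefore identifies the mean of every polynomial of degree at most $k$ in such factors.

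*Reflection.* Replacing $S(z)$ by $1-S(1-z)$ and $Y(z)$ by $Y(1-z)$ preserves Monotonicity and Weak GPI. It exchanges $ss$ with $\bar s\bar s$, and $\theta_1$ with $\theta_0$.

*Sign flipping.* Take finitely many block types $t$, each with two versions $X=(t,0)$ and $X=(t,1)$ that have the same principal scores. Take real weights $\sigma(t)$ with $\|\sigma\|=\sum_t|\sigma(t)|>0$. Two models $P_+$ and $P_-$ both draw $t$ with probability $|\sigma(t)|/\|\sigma\|$. Model $P_+$ uses version 1 exactly when $\sigma(t)>0$, and $P_-$ uses the other version. For every function $f$,

$$E_+f(X)-E_-f(X)=\|\sigma\|^{-1}\sum_t\sigma(t)\{f(t,1)-f(t,0)\}.\tag{A.1}$$

## A.1. Proofs for Blocks of a Fixed Size

*Proof of Proposition 1.* Under Monotonicity, $S(0)=1$ is equivalent to $U=ss$, so $E(S_{\rm c}Y_{\rm c})=E\{Y(0)1(U=ss)\}$. Conditional independence of the two units gives $E(S_{\rm c}Y_{\rm t})=E[e_{ss}(X)E\{Y(1)\mid X\}]$. This equals $E\{Y(1)1(U=ss)\}$ under GPI, and both vanish under Strong Monotonicity. The same argument gives $\tau_{\bar s\bar s}$, using ignorability only for $Y(0)$. Subtracting both from $E(Y_{\rm t}-Y_{\rm c})$ gives $\tau_{s\bar s}$. ∎

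The other propositions need three lemmas. The first is a classical Markov-type extremal property, which we prove for completeness.

**Lemma A.1.** For each $j\ge1$ there is a polynomial $Q_j$ of degree $j$ with $Q_j(0)=0$, $Q_j'(0)=M_j$ and $|Q_j|\le1$ on $[0,1]$. There are also points $x_{j1},\dots,x_{jj}\in(0,1]$ and weights $\sigma_{ji}$ such that

$$\sum_i|\sigma_{ji}|=M_j,\qquad\sum_i\sigma_{ji}x_{ji}^l=1(l=1)\quad(l=1,\dots,j).$$

*Proof.* Let $c=\cos\{\pi/(2j)\}$ and $Q_j(x)=(-1)^{j-1}T_j\{(1+c)x-c\}$. The point $-c$ is a zero of $T_j$, with slope $(-1)^{j-1}j/\sin\{\pi/(2j)\}$. The half-angle formula gives $Q_j'(0)=M_j$, and $|Q_j|\le1$ on $[0,1]$ because the argument of $T_j$ stays in $[-1,1]$.

Define $x_{ji}$ by $(1+c)x_{ji}-c=\cos\{(j-i)\pi/j\}$. These points increase with $i$, lie in $(0,1]$, and satisfy $Q_j(x_{ji})=(-1)^{i-1}$. Let $\ell_i$ be their Lagrange basis and put $\sigma_{ji}=\ell_i(0)/x_{ji}$. Interpolating $x^{l-1}$ and evaluating at zero gives the moment identities. Since $\ell_i(0)$ has sign $(-1)^{i-1}$,

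$$\sum_i|\sigma_{ji}|=\sum_i\sigma_{ji}Q_j(x_{ji})=Q_j'(0).\qquad∎$$

**Lemma A.2.** For $j,j'\ge1$ there are polynomials $A$ and $C$ of degrees at most $j'-1$ and $j-2$, with $C=0$ if $j=1$, such that for $0\le r\le q\le1$ and $0\le\nu\le1$,

$$\Big|\,r\nu-\frac r2-\Big(q\nu-\frac q2\Big)\{A(q)+rC(q)\}\Big|\le\frac1{2(M_j+M_{j'})}.$$

*Proof.* Put $\rho=1/(M_j+M_{j'})$. By Lemma A.1,

$$A(q)=\rho\,Q_{j'}(q)/q,\qquad C(q)=[\,q-\rho\{Q_j(q)+Q_{j'}(q)\}]/q^2$$

are polynomials of the stated degrees. The expression to be bounded is zero if $q=0$. Otherwise it equals

$$(\nu-\tfrac12)\,\rho\,\{(r/q)\,Q_j(q)-(1-r/q)\,Q_{j'}(q)\},$$

whose absolute value is at most $\rho/2$. ∎

**Lemma A.3.** Let $j,j'\ge1$ and $0<\Delta\le1$. There are models $P_\pm$ that satisfy Monotonicity and Weak GPI, have the same distribution of principal scores, and differ in $(\tau_{ss},\tau_{s\bar s},\tau_{\bar s\bar s})$ by $(1,-1,0)\,\Delta/(M_j+M_{j'})$. For a block of size $k$ and any fixed assignment with $k_1$ treated units:

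(i) the two data distributions coincide if $k\le j$ and $k_1\le j'$;

(ii) if $j=j'=L$, their total variation distance is at most $\sum_{l>L}\binom kl(2\Delta)^l$.

*Proof.* In a block of type $(u,x)$, a unit belongs to stratum $u$ with probability $x$ and to $\bar s\bar s$ otherwise. In version $v\in\{0,1\}$, let $Y(1)=vS(1)$ and $Y(0)=0$. Both assumptions hold. Give type $(ss,\Delta x_{ji})$ the weight $\sigma_{ji}$, and type $(s\bar s,\Delta x_{j'i})$ the weight $-\sigma_{j'i}$. Then $\|\sigma\|=M_j+M_{j'}$, and (A.1) gives the stated differences.

The data consist of the set $I$ of units with $S=1$ and, if $I$ contains a treated unit, the version $v$. Sets with no treated unit have the same probability under both models. Suppose $I$ contains a treated unit and has $d$ elements. Its probability given the type is

$$h_I(ss,x)=x^d(1-x)^{k-d},\qquad h_I(s\bar s,x)=\begin{cases}x^d(1-x)^{k_1-d}&\text{if $I$ contains no control,}\\0&\text{otherwise.}\end{cases}$$

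By (A.1), the probabilities of $(I,1)$ differ by $\delta_I=\|\sigma\|^{-1}\sum_t\sigma(t)h_I(t)$, and those of $(I,0)$ by $-\delta_I$. The total variation distance is therefore $\sum_I|\delta_I|$.

Both polynomials have constant term zero and linear coefficient $1(d=1)$, so their linear terms cancel in $\delta_I$. By Lemma A.1, terms of degrees $2,\dots,j$ in the first and $2,\dots,j'$ in the second contribute nothing. This proves (i).

For (ii), only degrees $l>L$ remain. For either family of types, the sum over $I$ of the absolute coefficients of $x^l$ is at most the coefficient of $x^l$ in $\sum_d\binom kdx^d(1+x)^{k-d}=(1+2x)^k$. The bound follows because $x\le\Delta$ and $|\sigma|/\|\sigma\|$ is a probability distribution. ∎

*Proof of Proposition 2.* Apply Lemma A.2 with $(r,q,\nu)=(p_0,p_1,\mu_1)$, so that $q\nu=m$. It approximates $p_0\mu_1$ by

$$\Phi_{j,j'}=p_0/2+(m-p_1/2)\{A(p_1)+p_0C(p_1)\}.$$

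The polynomial $\Phi_{k,k}$ has degree at most $k$ in $(p_0,p_1,m)$, so its mean is identified. That mean is within $\omega_k/2$ of $\theta_1$, which gives $W(\tau_{ss})\le\omega_k$. Lemma A.3(i) with $j=j'=k$ and $\Delta=1$ shows that $W(\tau_{ss})$ and $W(\tau_{s\bar s})$ are at least $\omega_k$. Reflection handles $\tau_{\bar s\bar s}$.

For $k\ge2$, write $p_0\mu_1=p_0m+(1-p_1)p_0\mu_1$. The polynomial $p_0m+(1-p_1)\Phi_{k-1,k-1}$ has degree at most $k$ and approximates this with error at most $(1-p_1)\omega_{k-1}/2$. So the identified set of $\theta_1$ has width at most $\pi_{\bar s\bar s}\omega_{k-1}$. By reflection, that of $\theta_0$ has width at most $\pi_{ss}\omega_{k-1}$. With (1), this proves the inequality in (b) and completes (a).

For the limit in (b), apply the bound on $\theta_1$ to the pair $P_\pm$ just used. It shows that this pair puts mass at least $\omega_k/\omega_{k-1}\to1$ on $\bar s\bar s$. The reflected pair does the same for $ss$. Fix $\delta\in(0,1)$ and form mixtures with three components:

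- $P_\pm$, with weight $(1-\delta)\pi_{\bar s\bar s}$;
- the reflected pair, with weight $(1-\delta)\pi_{ss}$, ordered so that both pairs move $\tau_{s\bar s}$ in the same direction;
- one common block type, with the remaining weight and with scores chosen to produce the required proportions.

The masses that the last component must supply to $(ss,s\bar s,\bar s\bar s)$ tend to $(\delta\pi_{ss},\pi_{s\bar s},\delta\pi_{\bar s\bar s})$, so it exists for large $k$. The two mixtures give the same data distribution and differ in $\tau_u$ by $(1-\delta)c_u\omega_k$ in absolute value. Let $k\to\infty$ and then $\delta\to0$.

Finally, the Bernoulli design gives every assignment positive probability. Two models that agree under it agree under every assignment of $k$ units, and hence of fewer. This proves (c). ∎

*Proof of Proposition 3.* Each monomial of $\Phi_{k_1+1,k_1}$ has at most $k_1$ treated factors and at most one control factor. Its mean is therefore identified, which gives the upper bound. Lemma A.3(i) with $(j,j',\Delta)=(k,k_1,1)$ gives the lower bound. ∎

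## A.2. Proofs for the Weighting Estimators

The next lemma is the classical bound on Jacobi polynomials viewed as entries of a unitary matrix. We give a direct proof.

**Lemma A.4.** If $D\sim\mathrm{Binomial}(n,x)$ and $0\le L\le n$, then $x\,|E\,g_L(D)|\le2/\{(L+1)(n+1)\}$.

*Proof.* Substituting the definition of $g_L$ gives

$$K:=\binom{L+2}2\,x\,E\,g_L(D)=\sum_{d=0}^L(-1)^d\binom{L+2}{d+2}\binom{2n-L}d x^{d+1}(1-x)^{n-d}.$$

This is the coefficient of $\zeta_1^L\zeta_2^{2n-L+2}$ in

$$f=(\sqrt{1-x}\,\zeta_1+\sqrt x\,\zeta_2)^{L+2}\,(-\sqrt x\,\zeta_1+\sqrt{1-x}\,\zeta_2)^{2n-L}.$$

Let $\zeta_1,\zeta_2$ be independent standard complex Normal variables. The monomials $\zeta_1^i\zeta_2^l$ are orthogonal, with squared norms $i!\,l!$. Rotation invariance gives $E|f|^2=(L+2)!\,(2n-L)!$. Hence $K^2L!\,(2n-L+2)!\le(L+2)!\,(2n-L)!$, that is,

$$x\,|E\,g_L(D)|\le2\{(L+1)(L+2)(2n-L+1)(2n-L+2)\}^{-1/2}.$$

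The claim follows from $L\le n$. ∎

We next record the steps shared by the two rate calculations.

For upper bounds, $|ACE_u|\le1$ and $\pi_u\ge\eta$ give $|\widehat{ACE}_u-ACE_u|\le(|\hat\tau_u-\tau_u|+|\hat\pi_u-\pi_u|)/\eta$. Averages of within-arm means have mean absolute error at most $B^{-1/2}$. By reflection, it suffices to control the error for $\theta_1$.

For lower bounds we use Le Cam's inequality. If two models differ in $ACE_u$ by $\delta$, and their data distributions are within total variation distance $1/2$, then $R\ge\delta/4$. To place the models of Lemma A.3 in $\mathcal P$, mix each with a block type of probability $3\eta$ that has equal scores and zero outcomes. This multiplies the gap in $\tau_u$ by $1-3\eta$ and does not increase the distance per block. The gap in $ACE_u$ is at least that in $\tau_u$, and reflection covers $u=\bar s\bar s$. Given the design, the blocks are independent, so the total distance is at most the sum of the expected distances per block.

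In every design, $R\gtrsim B^{-1/2}$. Indeed, take equal scores, $Y(0)=0$ and $Y(1)=X$, where $X$ is Bernoulli with mean $1/2$ or $1/2+1/(4\sqrt B)$, and apply Pinsker's inequality.

*Proof of Proposition 4.* (a) Condition on $X$ and drop the block index. The variable $\bar S_0$ has mean $p_0$ and is independent of the treated data. Also $E(\bar Y\mid D)=\mu_1$ for $D\ge1$, and $g_L(0)=1$. A summand of (2) thus has mean $p_0\mu_1\{1-E\,g_L(D)\}$. The bias bound follows from $p_0\mu_1\le p_1$ and Lemma A.4.

With $x=p_1$, we have $E\bar S_0^2\le x^2+x/n$. The second moment of a summand is therefore at most $2+2(x^2+x/n)E\,g_L(D)^2$. Comparing with binomial probabilities for $n+1$ and $n+2$ trials gives

$$x\Pr(D=d)\le\frac{d+1}{n},\qquad x^2\Pr(D=d)\le\frac{(d+1)(d+2)}{n^2}.$$

For $d\le L$, we have $\binom{2n-L}d/\binom nd=\prod_{i<d}(2n-L-i)/(n-i)\le2^d$. Hence

$$(x^2+x/n)\,E\,g_L(D)^2\le\frac1{n^2}\sum_{d=0}^L\frac{4(d+3)}{(d+1)(d+2)^2}\Big\{\binom Ld2^d\Big\}^2\le\frac{3\cdot9^L}{n^2}.$$

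Averaging over $X$ gives the variance bound.

(b) For the stated $L$, we have $L+1\asymp\min\{n,\log(eB)\}$ and $9^L/B\le B^{-1/2}\lesssim\{\log(eB)\}^{-2}$. The upper bound follows from (a).

For the lower bound, put $k=2n$ and $L'=\lceil\log_2(2B)\rceil$, and note that $\omega_j\ge\pi/(8j^2)$. If $L'\ge k$, Lemma A.3(i) gives identical data distributions and the gap $\omega_k$. If $L'<k$, use Lemma A.3(ii) with degree $L'$ and $\Delta=L'/(4ek)$. The distance per block is at most

$$\sum_{l>L'}(2ek\Delta/l)^l\le2^{-L'}\le1/(2B),$$

and the gap is $\Delta\omega_{L'}\gtrsim1/(kL')$. In both cases $R\gtrsim1/\{k\min(k,L')\}$, as required.

(c) Put $t=1/(8n)$. Type $X=0$ has probability $3\eta$ and equal scores. Types 1 and 2 each have probability $(1-3\eta)/2$, with $(p_0,p_1)=(t,t)$ and $(t,2t)$ respectively. For $j=1,2$, let model $P_j$ have $Y(0)=0$ and $Y(1)=S(1)1(X=j)$. Both models lie in $\mathcal P$, have $\theta_1=(1-3\eta)t/2$, and give the same law to all $(X,Z,S)$.

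Let $w_b\ge0$ be the total weight in block $b$, which is zero if $D_b=0$. Under $P_j$ the estimator has mean $E_j=\sum_bE\{w_b1(X_b=j)\}$. Given all the $(Z,S)$ data, with $D_b\ge1$, the odds of $X_b=2$ against $X_b=1$ are

$$2^{D_b}\{(1-2t)/(1-t)\}^{n-D_b}\ge2(1-2nt)=3/2.$$

So $E_2\ge3E_1/2$. If both absolute biases are at most $\beta$, then $\theta_1+\beta\ge3(\theta_1-\beta)/2$, and $\beta\ge\theta_1/5$. ∎

*Proof of Corollary 1.* The lower bound just proved applies to any block size $k$. With $B\le N/k$ it is at least a constant times $(k/N)^{1/2}+1/\{k\log(eN)\}$. The weighted geometric mean of these terms, with weights $2/3$ and $1/3$, is $\{N\log(eN)\}^{-1/3}$. Proposition 4(b) attains this order with $n\asymp N^{1/3}(\log N)^{-2/3}$. ∎

*Proof of Proposition 5.* (a) Condition on $X$ and write $x=p_1$. If $x=0$, both the summand and $p_0\mu_1$ vanish. Otherwise, the event that the first treated unit with $S=1$ is observed at position $t$ has probability $G(t)x(1-x)^{t-1}$. Given this event, $\bar S_0Y^*$ has mean $p_0\mu_1$. Dividing by $G(t)$ and summing over $t$ proves unbiasedness. If $G$ vanishes somewhere, the block sizes are bounded, and Lemma A.3(i) rules out identification.

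(b) On the same event $n_b\ge t$, so $\bar S_0^2$ has conditional mean at most $x^2+x/t$. Using the first two moments of the geometric distribution, the second moment of a summand is at most

$$\sum_{t\ge1}x(1-x)^{t-1}\frac{x^2+x/t}{G(t)}\le\frac1c\sum_{t\ge1}x(1-x)^{t-1}(x^2t^2+xt)=\frac{3-x}c.$$

(c) For $\alpha\le2$, use (b). For $\alpha>2$, drop from (3) the blocks with $J_b>t_0=\lceil B^{1/\alpha}\rceil$. The absolute bias is at most $\sup_xx(1-x)^{t_0}\le1/t_0$. The calculation in (b) gives variance $O(t_0^{\alpha-2}/B)$. The error is thus $O(B^{-1/\alpha})$.

For the matching lower bound, use Lemma A.3(ii) with $L=\lceil\alpha\rceil$. If $4k\Delta\le1$, then $\sum_{l>L}(2k\Delta)^l\le(4k\Delta)^{L+1}$. Since $k=2n_b$, the expected distance per block is at most

$$E\min\{1,(8n_b\Delta)^{L+1}\}=\int_0^1(L+1)y^L\Pr(8n_b\Delta>y)\,dy\lesssim\Delta^\alpha .$$

Take $\Delta$ to be a sufficiently small constant times $B^{-1/\alpha}$. The total distance is then at most $1/2$, and the gap $\Delta\omega_L$ has order $B^{-1/\alpha}$. ∎

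## A.3. Proofs for the Sensitivity Analysis

Note that $\lambda\kappa=\gamma$, $\lambda+\kappa=1+\gamma$ and $|\kappa-\lambda|=1-\gamma$.

*Proof of Proposition 6.* The sum $\tau_{s\bar s}+\tau_{\bar s\bar s}$ is identified, so the two widths agree. Write $x=p_1$ and $q(x)=\lambda x+\kappa(1-x)$. Then $E\{Y(0)\mid X\}=\nu q(x)$, and $\tau_{s\bar s}=E\{S(1)Y(1)\}-E(\lambda x\nu)$. The root of $q$ is $x^*=\kappa/(\kappa-\lambda)\notin[0,1]$. Define

$$H(x)=\lambda x^*\,T_k(2x-1)/T_k(2x^*-1).$$

The maximum of $|H|$ on $[0,1]$ is the claimed width. Since $\lambda x-H(x)$ vanishes at $x^*$, it equals $q(x)A(x)$ for a polynomial $A$ of degree at most $k-1$. Hence

$$\lambda x\nu=E\{Y(0)\mid X\}A(x)+H(x)/2+(\nu-\tfrac12)H(x).$$

The first two terms have identified means, which proves the upper bound.

For the lower bound, take as types the $k+1$ points $x_i=\{1+\cos(i\pi/k)\}/2$. Give them weights $\sigma_i=\ell_i(x^*)$, where $\ell_i$ is their Lagrange basis. Then $\sum_i\sigma_if(x_i)=f(x^*)$ for every polynomial $f$ of degree at most $k$. The weights alternate in sign, as do the values $T_k(2x_i-1)=\pm1$, so $\|\sigma\|=|T_k(2x^*-1)|$.

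In version $v$, let $Y(1)=0$ and let $Y(0)$ be binary with $\nu=v$. A data point with $d$ treated units having $S=1$ and $l$ controls having $Y=1$ has probability

$$x^d(1-x)^{k_1-d}\{vq(x)\}^l\{1-vq(x)\}^{k-k_1-l}.$$

The difference between versions has degree at most $k$ and vanishes at $x^*$. By (A.1), the two models give the same data distribution, and they differ in $\tau_{s\bar s}$ by $\lambda|x^*|/\|\sigma\|$. This is the claimed width. ∎

*Proof of Proposition 7.* Put $r=\kappa p_0$ and $q=\kappa p_0+\lambda(p_1-p_0)$. Then $0\le r\le q\le1$, $m=q\nu$, and $E\{Y(1)1(U=ss)\}=E(r\nu)$. Lemma A.2 with $j=j'=k$ gives the upper bound.

For the lower bound, use the types of Lemma A.3 with $j=j'=k$ and $\Delta=1$. In version 1, let $Y(1)$ be Bernoulli with mean $\kappa$ in stratum $ss$ and mean $\lambda$ in stratum $s\bar s$. All other outcomes are zero. For each data point, the difference in probability between versions is a polynomial in $x$ of degree at most $k$. There are three cases.

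- If no treated unit has $S=1$, it is zero.
- If at least two units have $S=1$, it is divisible by $x^2$.
- Otherwise it has no constant term. Its linear coefficient is $\pm\kappa$ for the $ss$ types and $\pm\lambda$ for the $s\bar s$ types, with the same sign.

Give the two families the weights $\lambda\sigma_{ki}$ and $-\kappa\sigma_{ki}$. By Lemma A.1 and (A.1), the data distributions coincide, and the gap in $\tau_{ss}$ is $\lambda\kappa/\{(\lambda+\kappa)M_k\}=2\gamma\omega_k/(1+\gamma)$. ∎

*Proof of Proposition 8.* Here $e_{ss}(X)=(p_0-\xi p_1)/(1-\xi)$, which is linear in $(p_0,p_1)$ and at most $\min(p_0,p_1)$. For $z=0,1$, apply Lemma A.2 with $j=j'=k$, $r=e_{ss}(X)$, $q=p_z$ and $\nu=E\{Y(z)\mid S(z)=1,X\}$. Each of the two means $E\{Y(z)1(U=ss)\}$ has width at most $\omega_k$, which gives the upper bound.

For the lower bound, use the construction of Lemma A.3 with $j=j'=k$ and $\Delta=1$. Replace type $(s\bar s,x)$ by a type with scores $x/(1+\xi)$, $\xi x/(1+\xi)$ and $1-x$ on $s\bar s$, $\bar ss$ and $\bar s\bar s$. The three cases in the previous proof apply, with linear coefficients $\pm1$ and $\pm1/(1+\xi)$. The weights $\sigma_{ki}/(1+\xi)$ and $-\sigma_{ki}$ therefore give identical data distributions and the gap $1/\{(2+\xi)M_k\}=2\omega_k/(2+\xi)$. ∎
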